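# How Much Averaging the Ishikawa Subgradient Extragradient Method Needs in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ishikawa subgradient extragradient method seeks a common solution of a Lipschitz-type equilibrium problem, pseudomonotone with respect to its solution set, and the fixed point problem of a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. Taking the standard assumptions on the whole space, we find necessary and sufficient conditions on its five weight sequences for strong convergence to the nearest solution of every such problem. There is one criterion in finite dimension at least two and a stricter one in infinite dimension. In the latter case, some weights solve every equilibrium problem and every fixed point problem of the class separately, yet fail on a common problem. For the anchor weights $1/(k+2)$, we also determine how rarely a fixed averaging step may be applied. In finite dimension at least two, the time since the last averaging must be $o(k)$. In infinite dimension, outside a set of density zero, it must be at most $\log k/(2\log L)$ for $L$-Lipschitz mappings with $L>1$, and at most $1$ for continuous mappings. All three conditions are also sufficient.

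**Keywords:** Equilibria; quasi-nonexpansive mapping; Ishikawa iteration; strong convergence; necessary and sufficient conditions

**Mathematics Subject Classification:** 47H09; 47J25; 65K15; 90C33

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subset\mathbb H$ is nonempty, closed and convex, and $f$ is a bifunction with $f(x,x)=0$. The equilibrium problem [1] asks for a point of
$$Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
A mapping $T$ with nonempty fixed point set $Fix(T)$ is quasi-nonexpansive if $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in Fix(T)$. We consider the problem of finding the point $x^*=P_\Omega(x^g)$ of $\Omega=Sol(C,f)\cap Fix(T)$ nearest to a given anchor $x^g$.

The iterations of Mann [2] and Ishikawa [3] average the current point with values of $T$. That of Halpern [4] mixes in the anchor with a weight $\lambda_k$, and requires $\lambda_k\to0$ and $\sum\lambda_k=\infty$. For nonexpansive $T$, Wittmann [5] showed that Halpern's iteration needs no averaging if $\{\lambda_k\}$ also has bounded variation. With constant averaging this extra condition can be dropped [6, 7], and Maingé [8] extended that result to quasi-nonexpansive mappings with $I-T$ demiclosed at zero.

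Anchoring was combined with the subgradient extragradient method [9] by Kraikaew and Saejung [10] and by Hieu [11]. Manh, Ha, Thanh and Dinh [12] then proposed the following scheme.

**Algorithm 1.1.** Fix $x^0=x^g\in C$, $\rho_0>0$ and $\delta\in(0,1)$. For $k=0,1,\dots$ proceed as follows.

**Step 1.** Let $y^k=\operatorname{argmin}\{\rho_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\}$.

**Step 2.** With $w^k\in\partial_2f(x^k,y^k)$ and $H_k=\{x:\langle x^k-\rho_kw^k-y^k,x-y^k\rangle\le0\}$, let
$$z^k=\operatorname{argmin}\{\rho_kf(y^k,y)+\tfrac12\|y-x^k\|^2:y\in H_k\}.$$

**Step 3.** Let
$$t^k=\lambda_kx^g+(1-\lambda_k)z^k,\qquad u^k=\mu_kx^k+(1-\mu_k)Tx^k,$$
$$x^{k+1}=\alpha_ku^k+\beta_kz^k+\gamma_kTt^k .$$
Write $E_k=(\|x^k-y^k\|^2+\|z^k-y^k\|^2)^{1/2}$ and $\pi_k=f(x^k,z^k)-f(y^k,z^k)-f(x^k,y^k)$. Put $\rho_{k+1}=\min\{\rho_k,\delta E_k^2/(2\pi_k)\}$ if $\pi_k>0$, and $\rho_{k+1}=\rho_k$ otherwise.

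The main theorem of [12] gives $x^k\to x^*$ when $\{\lambda_k\}$ satisfies Halpern's conditions, $\mu_k\to1$, and the weights $\alpha_k,\beta_k,\gamma_k$, which sum to one, stay in a compact subset of $(0,1)$. The scheme is unusual in two respects: the anchor acts only through $T$, and the extragradient point has a weight of its own. However, the theorem says nothing once a weight approaches $0$ or $1$.

Degenerate weights have been studied for related schemes. Wang [13] gave a counterexample for a modified Halpern iteration in which the weight of the identity tends to one. García-Falset et al. [14] obtained sufficient conditions when the weight of one of two mappings vanishes. The closest work known to us is that of Sulaver [15], who treats vanishing resolvent and relaxation parameters through ratio conditions that may fail on a set of finite anchor weight. Those conditions are sufficient, and examples show that their exponents are sharp. They keep the relaxation away from its upper endpoint.

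In this paper we characterize the weights for which the conclusion of [12] holds, in every dimension at least two (Theorem 1). In infinite dimension the criterion couples the two problems, because extragradient steps can undo the effect of earlier averaging (Corollary 2). We then take $\lambda_k=1/(k+2)$, average at selected iterations only, and put $x^{k+1}=Tt^k$ at the others. For $L$-Lipschitz mappings in infinite dimension, with $L>1$, the permissible waiting time is exactly $\log k/(2\log L)$, up to a set of density zero (Theorem 2).

Section 2 collects definitions and two lemmas. Section 3 states the theorems and proves sufficiency. Section 4 proves necessity by means of four examples.

## 2. Preliminaries

By *weights* we mean arbitrary sequences with
$$\alpha_k,\beta_k\ge0,\quad\gamma_k>0,\quad\alpha_k+\beta_k+\gamma_k=1,\quad\mu_k\in[0,1],\quad\lambda_k\in(0,1).$$
We put
$$b_k=\alpha_k(1-\mu_k),\qquad\tau_k=b_k+\gamma_k,\qquad d_k=\tau_k(1-\tau_k),\qquad h_k=\gamma_k\lambda_k .$$
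Thus $\tau_k$ is the total weight of the values of $T$, and $h_k$ is the effective weight of the anchor. The quantity $d_k$ is familiar from the theory of Mann's iteration [16]. The letters $c$ and $K$ denote positive constants that are independent of the iteration index and may change from line to line. We write $r^\pm=\max\{\pm r,0\}$ and $\hat x=x/\|x\|$, with $\hat0=0$.

**Definition 1.** The *mass* of a set $A$ of indices is $h(A)=\sum_{k\in A}h_k$. If $\sum h_k=\infty$, we cut the indices into consecutive intervals $I_1,I_2,\dots$, called *blocks*, each as short as possible subject to $h(I_n)\ge1$. Then $h(I_n)<2$. A set $A$ is *negligible* if $h(A\cap I_n)\to0$.

Our first condition replaces those of Halpern.

**(C1)** $\sum_kh_k=\infty$ and $\sum_{k\in I_n}h_k\lambda_k\to0$.

Part (b) of the next lemma is a block version of Xu's lemma [17].

**Lemma 1.** *Assume* (C1). *Then $h_k\to0$, and the following hold.*

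(a) *Suppose each set $A_n$ lies in an interval of mass at most $2$, $\min A_n\to\infty$, and $\sum_{k\in A_n}\gamma_k$ is bounded. Then $h(A_n)\to0$.*

(b) *Suppose $s_k\ge0$ and $s_{k+1}\le(1-h_k)s_k+h_k(\theta_k+K\lambda_k)$ for large $k$, where $\{\theta_k\}$ is bounded and $\{k:\theta_k>\varepsilon\}$ is negligible for every $\varepsilon>0$. Then $s_k\to0$.*

*Proof.* We have $h_k^2\le h_k\lambda_k\to0$. Each $A_n$ meets at most four blocks, and $h(A_n)^2\le\sum_{A_n}\gamma_k\cdot\sum_{A_n}h_k\lambda_k$. This gives (a).

In (b), $\varepsilon_n=\sum_{I_n}h_k(\theta_k^++K\lambda_k)$ tends to zero. For large $n$ we have $s_{\min I_{n+1}}\le e^{-1}s_{\min I_n}+\varepsilon_n$, and $s_k\le s_{\min I_n}+\varepsilon_n$ on $I_n$. The claim follows. □

**Lemma 2.** (a) *Let $(\varphi_1,\varphi_2):\mathbb R\times\mathbb R_+^2\to\mathbb R_+^2$ be $\ell$-Lipschitz, with $\varphi_i(s,r_1,r_2)\le\ell r_i$. Then, for $\xi,\zeta$ in Hilbert spaces, the mapping $(s,\xi,\zeta)\mapsto(\varphi_1\hat\xi,\varphi_2\hat\zeta)$, with $\varphi_i$ evaluated at $(s,\|\xi\|,\|\zeta\|)$, is $\ell$-Lipschitz.*

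(b) *Let $J$ be linear with $\|J\|\le1$, and let $\psi$ be an $\ell$-Lipschitz function with $|\psi(x)|\le\ell\|Jx\|$. Then $x\mapsto\psi(x)\widehat{Jx}$ is $3\ell$-Lipschitz.*

*Proof.* For (a), use the identity $\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2$ for unit vectors $e,e'$. For (b), use $\|\hat v-\hat v'\|\le2\|v-v'\|/\|v'\|$ for $v'\ne0$. □

## 3. Main results

**Assumption $\mathcal A$.** The data $f:\mathbb H\times\mathbb H\to\mathbb R$ and $T:\mathbb H\to\mathbb H$ satisfy $\Omega\ne\emptyset$ and the following.

- (A1) $f$ is jointly sequentially weakly continuous.
- (A2) $f(x,\cdot)$ is convex for every $x$.
- (A3) $f(y,q)\le0$ for all $y\in C$ and $q\in Sol(C,f)$.
- (A4) For some $c_1,c_2>0$, we have $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $\mathbb H^3$.
- (A5) $T$ is quasi-nonexpansive, and $v_i\rightharpoonup v$ together with $v_i-Tv_i\to0$ implies $Tv=v$.

**Remark 1.** These are the assumptions of [12], except that all but (A3) are imposed on the whole space, because $z^k$ may leave $C$. We also take for $w^k$ a subgradient furnished by the optimality condition of Step 1, so that $C\subset H_k$. The proof in [12] uses both conventions. In all our counterexamples $C=\mathbb H$ and $f(x,\cdot)$ is affine, so the conventions play no role there.

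Fix $\rho_0$ and $\delta$ arbitrarily. We say that the weights *succeed* on a class of problems satisfying Assumption $\mathcal A$ if $x^k\to x^*$ strongly for every problem in the class and every $x^g\in C$.

For $k\ge1$, with the convention $1/0=\infty$, define
$$D_k=1-\tau_k+\min_{0\le m<k}\Bigg\{\sum_{m<i<k}\tau_i+\min\Big\{1-\tau_m,\ \frac1{\sum_{m<i<k}\beta_i}\Big\}\Bigg\}.\tag{3.1}$$
Informally, $D_k$ is the cheapest way to place $x^k$ where the anchor pushes it away from $x^*$, and then to remove it from there. The iterate can arrive by a jump of $T$ at step $m$, at cost $1-\tau_m$. It can also arrive by a slow extragradient drift, at cost $1/\sum\beta_i$. We need two further conditions.

**(C2)** If $J_n$ are finite intervals, $\min J_n\to\infty$ and $\sum_{k\in J_n}d_k$ is bounded, then $h(J_n)\to0$.

**(C3)** For every $M>0$, the set $\{k:D_k\le Mh_k\}$ is negligible.

**Theorem 1.** *Consider all problems in $\mathbb H$ that satisfy Assumption $\mathcal A$.*

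(a) *If $2\le\dim\mathbb H<\infty$, the weights succeed if and only if* (C1) *and* (C2) *hold.*

(b) *If $\dim\mathbb H=\infty$, the weights succeed if and only if* (C1) *and* (C3) *hold. When $\lambda_k\to0$, the criterion is the same for the subclass with continuous $T$.*

For the second theorem, fix $\alpha,\beta,\gamma>0$ with sum one and a set $\mathcal K\ni0$ of *averaging steps*. Take
$$\lambda_k=\frac1{k+2},\qquad\mu_k=1,\qquad(\alpha_k,\beta_k,\gamma_k)=\begin{cases}(\alpha,\beta,\gamma),&k\in\mathcal K,\\(0,0,1),&k\notin\mathcal K.\end{cases}\tag{3.2}$$
Let $\nu(k)=k-\max\{j\in\mathcal K:j\le k\}$ be the waiting time. "Almost all $k$" means all $k$ outside a set of natural density zero.

**Theorem 2.** *Consider the weights* (3.2) *and problems satisfying Assumption $\mathcal A$.*

(a) *If $2\le\dim\mathbb H<\infty$, the weights succeed on all problems if and only if $\nu(k)=o(k)$.*

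(b) *If $\dim\mathbb H=\infty$ and $L>1$, they succeed on all problems with $L$-Lipschitz $T$ if and only if*
$$\nu(k)\le\frac{\log k}{2\log L}\quad\text{for almost all }k.\tag{3.3}$$

(c) *If $\dim\mathbb H=\infty$, they succeed on all problems, or on all problems with continuous $T$, if and only if $\nu(k)\le1$ for almost all $k$.*

For instance, averaging at every second step always works. Averaging at every third step works for Lipschitz mappings, but fails for some continuous mapping in $\ell^2$.

The proofs rest on three lemmas. The first collects facts from [12, Remark 1, Lemma 5, inequality (3.7) and the proof of Theorem 1]. Their proofs do not use the restrictions placed there on the weights.

**Lemma 3.** *The sets $Fix(T)$ and $\Omega$ are closed and convex, $\rho_k$ decreases to a positive limit, and $x^k,y^k,z^k,t^k$ are bounded. For $q\in\Omega$,*
$$\|z^k-q\|^2\le\|x^k-q\|^2-(1-\delta\rho_k/\rho_{k+1})E_k^2.\tag{3.4}$$
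*If $E_{k_i}\to0$ and $x^{k_i}\rightharpoonup x$, then $x\in Sol(C,f)$.*

By (3.4), $x^k\to x^*$ implies $y^k,z^k\to x^*$. Let $\mathbb B$ be a closed ball about $x^*$, of radius $R$, that contains all these sequences. Then $T\mathbb B\subset\mathbb B$ and
$$\|x^k-z^k\|\le\sqrt2E_k,\qquad\|t^k-z^k\|\le2R\lambda_k.\tag{3.5}$$
Put $s_k=\|x^k-x^*\|^2$, $g(x)=\langle x^g-x^*,x-x^*\rangle$ and
$$Q_k=(1-\tau_k)\big(b_k\|x^k-Tx^k\|^2+\gamma_k\|t^k-Tt^k\|^2\big)+(\beta_k+\gamma_k)E_k^2+h_k\lambda_k .$$
Note that $g\le0$ on $\Omega$.

**Lemma 4.** *For all large $k$,*
$$s_{k+1}\le(1-h_k)s_k+2h_kg(x^k)+Kh_k\lambda_k-cQ_k.\tag{3.6}$$
*Consequently, for every finite interval $J$,*
$$\sum_{k\in J}Q_k\le K(1+h(J)).\tag{3.7}$$

*Proof.* We omit the index $k$. The next iterate is the convex combination of $x,z,Tx,Tt$ with weights $\alpha\mu,\beta,b,\gamma$. Expanding its squared distance to $x^*$ gives
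$$s_{k+1}\le\alpha s+\beta\|z-x^*\|^2+\gamma\|t-x^*\|^2-V,$$
where
$$V=\alpha\mu\big(b\|x-Tx\|^2+\gamma\|x-Tt\|^2\big)+\beta\big(b\|z-Tx\|^2+\gamma\|z-Tt\|^2\big).$$
Since $\alpha\mu+\beta=1-\tau$, (3.5) gives $Q\le K(V+(\beta+\gamma)E^2+h\lambda)$.

For large $k$ we have $\|z-x^*\|^2\le s-c_0E^2$, where $c_0=(1-\delta)/2$. Also $g(t)\le g(x)+K(E+\lambda)$, and $E$ is bounded. Young's inequality therefore yields
$$\|t-x^*\|^2\le(1-\lambda)\|z-x^*\|^2+2\lambda g(t)\le(1-\lambda)s+2\lambda g(x)-\tfrac{c_0}2E^2+K\lambda^2 .$$
These estimates give (3.6), and summation gives (3.7). □

For $\eta>0$ let
$$G_\eta=\overline{\operatorname{conv}}\{v,Tv:\ v\in\mathbb B,\ \|v-Tv\|\le\eta\},\qquad\phi_\eta=\operatorname{dist}(\cdot,G_\eta).$$
The function $\phi_\eta$ is convex and $1$-Lipschitz. Since $x^*\in G_\eta$,
$$\max\{\phi_\eta(v),\phi_\eta(Tv)\}\le R\eta^{-2}\|v-Tv\|^2\qquad(v\in\mathbb B).\tag{3.8}$$
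From now on the constants may depend on $\eta$.

**Lemma 5.** (a) $\bigcap_{\eta>0}G_\eta\subset Fix(T)$.

(b) *If $\phi_\eta(x^k)\ge\eta/2$, then $Q_k\ge cd_k$.*

(c) *If* (C1) *holds and $B_\eta=\{k:\phi_\eta(x^k)>\eta\}$ is negligible for every $\eta>0$, then $x^k\to x^*$.*

*Proof.* (a) Given $x\notin Fix(T)$, choose a closed half-space that excludes $x$ and contains $Fix(T)$ in its interior. By (A5) and the weak compactness of $\mathbb B$, it contains all the generating points of $G_\eta$ when $\eta$ is small.

(b) Since $x^k\notin G_\eta$, we have $\|x^k-Tx^k\|>\eta$. If also $\|t^k-Tt^k\|>\eta$, then $Q_k\ge\eta^2d_k$. Otherwise $t^k\in G_\eta$, so $\|x^k-t^k\|\ge\eta/2$. Then (3.5) gives $\gamma_k(E_k^2+\lambda_k^2)\ge c\gamma_k$, and again $Q_k\ge cd_k$.

(c) Given $\varepsilon>0$, there is $\eta>0$ such that $E_k\le\eta$ and $k\notin B_\eta$ imply $g(x^k)\le\varepsilon$. Otherwise, letting $\eta\to0$, we would obtain a weak limit $x$ of iterates with $g(x)\ge\varepsilon$ that lies in $Sol(C,f)$ and in every $G_\eta$. By (a), $x\in\Omega$, which is impossible.

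On $\{k:E_k>\eta\}$ we have $\gamma_k\le\eta^{-2}Q_k$, so this set is negligible by (3.7) and Lemma 1(a). Hence $\{k:g(x^k)>\varepsilon\}$ is negligible. Now apply Lemma 1(b) to (3.6). □

**Proof of Theorem 1.** The necessity of (C1), (C2) and (C3) is shown in Examples 1, 2 and 3, respectively. We prove sufficiency in two cases.

**Case 1.** (C1) and (C3) hold. Fix $\eta$ and write $\phi=\phi_\eta$. Call $k$ *heavy* if $\tau_k>1/2$. Indices of $B_\eta$ that are not heavy satisfy $\gamma_k\le2d_k\le KQ_k$. They form a negligible set by (3.7) and Lemma 1(a).

Let $k\in B_\eta$ be heavy, and let $j$ be the preceding heavy index. We claim that
$$P:=\sum_{i=j}^kQ_i\ge cD_k.\tag{3.9}$$
Let $m$ be the last index in $[j,k)$ with $\phi(x^m)<\eta/2$, or $m=j$ if there is none. Put $S=\sum_{m<i<k}\beta_i$. Lemma 5(b) gives
$$P\ge c\Big(1-\tau_k+\sum_{m<i<k}\tau_i\Big).$$
It remains to show $P\ge c\min\{1-\tau_m,1/S\}$. This is trivial if $\tau_m=1$. If $\phi(x^m)\ge\eta/2$, then $m=j$ is heavy and it follows from Lemma 5(b).

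In the remaining situation, convexity and (3.8) give
$$\phi(x^{i+1})\le\phi(x^i)+\sqrt2\beta_iE_i+KQ_i/(1-\tau_i)\qquad(m\le i<k).$$
Summing and using the Cauchy–Schwarz inequality, we obtain
$$\eta/2\le\sqrt{2(1+S)P}+KP/(1-\tau_m).$$
Since $1/(1+S)\ge\frac12\min\{1,1/S\}$, this proves (3.9).

The intervals $[j,k]$ overlap only at their endpoints. By (3.7), the sum of $D_k$ over the heavy indices of $B_\eta\cap I_n$, omitting the first one, is at most $K$. For every $M$, the mass of these heavy indices is therefore at most
$$\max_{k\in I_n}h_k+h(\{k\in I_n:D_k\le Mh_k\})+K/M.$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $B_\eta$ is negligible. Lemma 5(c) applies.

**Case 2.** $\dim\mathbb H<\infty$, and (C1) and (C2) hold. Put $\Delta_k=\operatorname{dist}(x^k,\Omega)$ and $\psi_k=\operatorname{dist}(x^k,Fix(T))$. By (3.4) and (3.5), for large $k$,
$$\Delta_{k+1}\le\Delta_k+2Rh_k,\qquad\psi_{k+1}\le\psi_k+\sqrt2(\beta_k+\gamma_k)E_k+2Rh_k.\tag{3.10}$$
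Fix $\sigma>0$. By compactness and Lemma 3, there is $\eta>0$ such that $\Delta_k\ge\sigma$ and $\psi_k<\eta$ imply $E_k\ge\eta$. By compactness and Lemma 5(a), some $G_{\eta'}$ with $\eta'\le\eta/2$ lies within $\eta/4$ of $Fix(T)$. Hence $\psi_k\ge\eta/2$ implies $Q_k\ge cd_k$.

Let $J$ be an interval of mass at most $2$ on which $\Delta_k\ge\sigma$. By (3.10), the sequence $\min\{\psi_k,\eta\}$ increases by at most $KQ_k$ at each step of $J$. By (3.7), its total variation on $J$ is bounded independently of $J$. Thus $J$ splits into a bounded number of intervals, on each of which either $\psi_k<\eta$ throughout or $\psi_k\ge\eta/2$ throughout.

On an interval of the first kind $\sum\gamma_k\le K$, and on one of the second kind $\sum d_k\le K$. By Lemma 1(a) and (C2), $h(J)\to0$ uniformly as $\min J\to\infty$.

Consequently, every large $k$ has an index $m\le k$ with $\Delta_m<\sigma$ and $h([m,k))=o(1)$. By (3.10), $\limsup\Delta_k\le\sigma$. Hence $\Delta_k\to0$ and $\limsup g(x^k)\le0$. Lemma 1(b) and (3.6) finish the proof. □

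**Proof of Theorem 2.** Here $\gamma/(k+2)\le h_k\le1/(k+2)$. So (C1) holds, and a set is negligible exactly when it has density zero.

Since $d_k=\gamma(1-\gamma)$ on $\mathcal K$ and $d_k=0$ elsewhere, (C2) means $\nu(k)=o(k)$. Moreover, $D_k=0$ if $\nu(k)\ge2$, and $D_k\ge\min\{\gamma,1-\gamma\}$ otherwise. Thus (a) and (c) follow from Theorem 1.

Necessity in (b) is shown in Example 4. For sufficiency, put $\ell(k)=\log k/(2\log L)$. The function $\nu$ takes a given value $j$ at most $1+N/(j+1)$ times on $[N,2N]$. Therefore, for $0<\sigma<1/2$,
$$\#\{k\in[N,2N]:|\nu(k)-\ell(N)|\le\sigma\ell(N)\}\le(4\sigma+o(1))N.\tag{3.11}$$

Let $k\in B_\eta$, $m=k-\nu(k)$, $P=\sum_{i=m}^kQ_i$ and $\varrho_i=\|t^i-Tt^i\|$. The definition of $Q_i$ and (3.5) give
$$\varrho_m\le K\sqrt P,\qquad\|x^i-z^i\|+\|z^i-t^i\|\le K\sqrt P\quad(m\le i\le k).$$
Hence $\|x^{m+1}-Tt^m\|\le K\sqrt P$, while $x^{i+1}=Tt^i$ for $m<i<k$. It follows that
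$$\varrho_{i+1}\le L\varrho_i+(1+L)\|t^{i+1}-Tt^i\|\le L\varrho_i+K\sqrt P\qquad(m\le i<k),$$
and so $\varrho_k\le KL^{\nu(k)}\sqrt P$. Since $k\in B_\eta$, either $\varrho_k>\eta$ or $\|x^k-t^k\|>\eta$. In both cases $P\ge cL^{-2\nu(k)}$.

If in addition $k\in[N,2N]$ and $\nu(k)\le(1-\sigma)\ell(N)$, then $P\ge cN^{\sigma-1}$. Intervals $[m,k]$ with different $m$ are disjoint, so (3.7) allows only $O(N^{1-\sigma})$ values of $m$. There are thus $O(N^{1-\sigma}\log N)$ such indices $k$. Together with (3.3) and (3.11), this shows that $B_\eta$ has density zero. Lemma 5(c) applies. □

Since $D_k\ge1-\tau_k+d_{k-1}$, Case 1 above gives a simple test. It contains the theorem of [12], with no condition on $\mu_k$.

**Corollary 1.** *Under Assumption $\mathcal A$, if $\lambda_k\to0$, $\sum h_k=\infty$ and $h_k=o(1-\tau_k+d_{k-1})$, then $x^k\to x^*$.*

The term $1/\sum\beta_i$ in (3.1) has the following consequence.

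**Corollary 2.** *Let $\dim\mathbb H=\infty$. Under Assumption $\mathcal A$, there are weights that succeed whenever $T=I$, and whenever $f=0$ and $C=\mathbb H$, but fail for some common problem with continuous $T$.*

*Proof.* Take $\mu_k=1$ and $\alpha_k=0$, and group the steps into rounds $n=2,3,\dots$, with $\lambda_k=1/n$ in round $n$. Round $n$ consists of one step with $\gamma_k=1/2$, then $n$ steps with $\gamma_k=n^{-2}$, then one step with $\gamma_k=1$. Condition (C1) holds.

The last step of a round has $D_k\le3/n=3h_k$ and carries at least half the mass of the round. So (C3) fails, and Theorem 1(b) gives the counterexample.

If $T=I$, then $B_\eta=\emptyset$ and Lemma 5(c) applies. If $f=0$ and $C=\mathbb H$, then $z^k=x^k$, so interchanging $\alpha_k$ and $\beta_k$ does not change the iterates. After the interchange $D_k\ge1/2$ for all $k$, so (C3) holds. □

## 4. Examples

In all four examples $C=\mathbb H$, $\|x^g\|=1$ and $x^*=0$. We write $r_k=\|x^k\|$. In Examples 1, 2 and 4 we take $f=0$, so that $z^k=x^k$ and $r_k\le1$. The general idea of building a mapping in $\ell^2$ around a prescribed orbit goes back at least to Genel and Lindenstrauss [18].

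### Example 1. Necessity of (C1)

Let $e_1,e_2$ be orthonormal, $x^g=e_1$ and $Tx=\|x\|e_2$. This mapping is nonexpansive, and $Fix(T)=\mathbb R_+e_2$. The iterates have nonnegative coordinates. With $\xi_k=\langle x^k,e_2\rangle$,
$$\|t^k\|\ge\sqrt{\lambda_k^2+(1-\lambda_k)^2\xi_k^2}\ge(1-\lambda_k)\xi_k+\lambda_k^2/2 .$$
Hence $\xi_{k+1}\ge(1-h_k)\xi_k+h_k\lambda_k/2$, and in particular $\xi_1>0$. If $x^k\to0$, this forces $\sum h_k=\infty$. Summing over $I_n$ then gives $\sum_{I_n}h_k\lambda_k\to0$.

### Example 2. Necessity of (C2)

Let $x^g=e_1$ and $v_\pm=(\sqrt3e_1\pm e_2)/2$. Put $Tx=\|x\|v_-$ if $\langle x,e_2\rangle\ge0$, and $Tx=\|x\|v_+$ otherwise. Since $\|x-Tx\|\ge\|x\|/2$, (A5) holds with $Fix(T)=\{0\}$.

The iterates stay in the cone spanned by $v_\pm$. Thus $\|t^k\|\ge(1-\lambda_k)r_k+\frac{\sqrt3}2\lambda_k\ge r_k+\lambda_k/2$ whenever $r_k\le1/3$. The vectors $Tx^k$ and $Tt^k$ have the same direction. So $x^{k+1}$ is a sum of two vectors at an angle of at most $\pi/3$, of lengths $A=(1-\tau_k)r_k$ and $B\ge\tau_kr_k+h_k/2$. Therefore
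$$r_{k+1}\ge\max\{A+B/2,\ B+A/2\}\ge(1-d_k)r_k+h_k/4 .$$
If $r_k\to0$, summing over $J_n$ gives (C2).

### Example 3. Necessity of (C3)

Let $\dim\mathbb H=\infty$, and suppose that (C1) holds and (C3) fails for some $M\ge1$. Rescaling $f$, we may assume $\rho_0=1$. Fix orthonormal vectors $e_*,e_0,e_1,\dots$, write $x_n=\langle x,e_n\rangle$, and take $x^g=e_0$. Put $\varkappa=\delta/100$.

**Step 1. Selection of indices.** Split $B=\{k:D_k\le Mh_k\}$ into its odd-numbered and even-numbered elements. One part is not negligible, so it has mass at least some $c_*>0$ in infinitely many blocks. Select such blocks so sparsely that $Mh_k\le\varkappa^24^{-l}$ from the $l$th selected block onward, $l\ge1$. Let $k_0<k_1<\cdots$ list the elements of that part in the selected blocks.

For $n\ge1$, let $m_n$ attain the minimum in (3.1) for $k=k_n$, and put $S_n=\sum_{m_n<i<k_n}\beta_i$. Between $k_{n-1}$ and $k_n$ there is some $i\in B$, and it has $\tau_i>1/2$. As $D_{k_n}<1/2$, we get $k_{n-1}<m_n<k_n$.

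Call $(k_{n-1},k_n]$ *episode $n$*. It is of *type I* if $1-\tau_{m_n}\le1/S_n$, and then $1-\tau_{m_n}\le D_{k_n}$. Otherwise it is of *type II*, and then $1/S_n\le D_{k_n}$.

**Step 2. The bifunction.** For $n$ of type II, let $N_n$ consist of $0$ and of all $j\ne n$ for which $k_j$ and $k_n$ lie in the same block. Put
$$\psi_n(x)=S_n^{-1/2}\Big(\min\big\{S_n^{-1/2}x_n,\ x_0,\ \min_{j\in N_n}(x_n-x_j)\big\}\Big)^+,$$
$$F(x)=-\varkappa x_0^-e_0+\sum_{n\text{ of type II}}\big(\psi_n(x)+\varepsilon_nx_n\big)\frac{x_0e_n-x_ne_0}{\sqrt{x_0^2+x_n^2}},$$
where $0/0=0$. The numbers $0<\varepsilon_n\le\varkappa2^{-n}/k_n$ are fixed in Step 3. Let $f(x,y)=\langle F(x),y-x\rangle$.

At any point, at most one of the functions $\psi_n$ belonging to a given block is nonzero. By Lemma 2(b), the $\psi_n$-terms of the $l$th block therefore have a sum with Lipschitz constant at most $6\sqrt2\,\varkappa2^{-l}$. So $F$ is $\delta$-Lipschitz. This gives (A4) and $\rho_k\equiv1$.

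On bounded sets, $F$ is a uniform limit of continuous mappings that depend on finitely many coordinates. It thus maps weakly convergent sequences to strongly convergent ones, which gives (A1). Furthermore,
$$\langle F(x),x\rangle=\varkappa(x_0^-)^2\ge0,\qquad\langle F(x),e_0\rangle\le0 .$$
The last inequality is strict unless $x_0\ge0$ and $x_n=0$ for all $n$ of type II. At those points $F=0$, so they form $Sol(C,f)$. For such a point $q$,
$$f(y,q)=q_0\langle F(y),e_0\rangle-\langle F(y),y\rangle\le0,$$
which is (A3).

Identify the plane $\Pi_n=\operatorname{span}\{e_n,e_0\}$ with $\mathbb C$ through $x_n+ix_0$. For type I, $F$ vanishes on its upper half. For type II and $\theta=\arg x\in[0,\pi/2]$, we have $F(x)=-i\omega(\theta)x$, where
$$\omega(\theta)=S_n^{-1/2}\big(\min\{S_n^{-1/2}\cos\theta,\ \sin\theta,\ \cos\theta-\sin\theta\}\big)^++\varepsilon_n\cos\theta .$$
The function $\omega$ is $\frac1{10}$-Lipschitz, vanishes at $\pi/2$, and satisfies $0\le\omega\le2/S_n$.

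The extragradient point of $x$ is $z=(1-\omega\omega'+i\omega')x$, where $\omega=\omega(\theta)$ and $\omega'=\omega(\theta+\arctan\omega)$. Here $|\omega'-\omega|\le\omega/10$. For $w\in[0,1]$, the point $x'=(1-w)x+wz$ therefore stays in the first quadrant, and
$$\tfrac12w\omega\le\arg x'-\theta\le2w\omega,\qquad\frac{\|x'\|}{\|x\|}\ge1-2w\omega^2\ge1-\frac8{S_n}(\arg x'-\theta).\tag{4.1}$$
Together with (3.4), this gives $(1-D_{k_n})\|x\|\le\|z\|\le\|x\|$.

**Step 3. The orbit.** We prescribe values for $Tx^k$ and $Tt^k$. Step 4 will make them the values of one mapping. Episode $n$ will start in $\Pi_n$ at an angle $\theta_n$, where $\theta_n=0$ for type I and $\theta_n$ is chosen below for type II.

For $k<k_0$, prescribe $x^k/2$ and $t^k/2$. Afterwards there are three kinds of steps.

*Rest steps* are those with $k_{n-1}<k<m_n$, together with $k=m_n$ for type II. Prescribe $(1-h_k)x^k$ and $(1-\lambda_k)z^k$. Then
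$$x^{k+1}=(\alpha_k-b_kh_k)x^k+(\beta_k+\gamma_k-h_k)z^k,$$
and the coefficients have sum in $[1-2h_k,1]$.

*Drift steps* are those with $m_n<k<k_n$. Prescribe $0$ for both values, so that $x^{k+1}=\alpha_k\mu_kx^k+\beta_kz^k$.

*Jumps* are the steps $k=k_n$, together with $k=m_n$ for type I. At $k_n$, let $\xi$ be the unit vector of $\Pi_{n+1}$ with angle $\theta_{n+1}$. At $m_n$, let $\xi=(e_0-e_n)/\sqrt2$. Put
$$\bar x=\alpha_k\mu_kx^k+\beta_kz^k,\qquad A=b_kr_k+\gamma_k\|t^k\|,\qquad\xi'=\frac{\big((1-h_k)A-\|\bar x\|\big)\xi-\bar x}{A},$$
and prescribe $r_k\xi'$ and $\|t^k\|\xi'$. At a jump $1-\tau_k\le D_{k_n}$, and hence
$$\|\bar x\|\le D_{k_n}r_k,\qquad A\ge(1-h_k-2D_{k_n})r_k+h_k\sin\arg z^k .$$
It follows that $\|\xi'\|\le1-h_k$ and that $\xi'-\xi\to0$ as $n\to\infty$. Moreover, $x^{k+1}$ is a positive multiple of $\xi$, with
$$r_{k+1}\ge(1-2h_k-3D_{k_n})r_k+(1-h_k)h_k\sin\arg z^k.\tag{4.2}$$
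Every prescribed value has strictly smaller norm than the point to which it is assigned, and $0<r_k\le1$.

We now fix $\varepsilon_n$ and $\theta_n$ for type II. Put $\theta_n^*=\arctan S_n^{-1/2}$. The angle at time $m_n+1$ is a continuous function of $(\varepsilon_n,\theta_n)$ alone. It is at least $\theta_n$, and it vanishes at $(0,0)$. Taking $\varepsilon_n$ small and using the intermediate value theorem, we choose $\theta_n\in[0,\theta_n^*]$ so that this angle equals $\theta_n^*$.

On $[\theta_n^*,\pi/6]$ we have $\omega\ge0.8/S_n$. By (4.1), a drift step in this range adds at least $0.4\beta_k/S_n$ to the angle. Hence $\arg z^{k_n}\ge0.4$. Also, all angles of $x^k$ and $z^k$ in the episode are below $\pi/3$, because $\omega\le\varepsilon_n$ beyond $\pi/4$.

For both types we now have $\sin\arg z^{k_n}\ge1/3$. By (4.1) and (4.2), the steps of episode $n$ satisfy
$$r_{k+1}\ge(1-2h_k-l_k)r_k+\tfrac14h_k\mathbf 1_{\{k=k_n\}},$$
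where $l_k\ge0$ and, summing over the episode,
$$\sum l_k\le(4\pi+1+6)D_{k_n}\le20Mh_{k_n}.$$
The three terms come from the rotation, the drift steps and the jumps. Let $k_n$ and $k_{n'}$ be the first and last chosen indices of a selected block. Summing over $k_n<k\le k_{n'}$ gives
$$\tfrac14(c_*-h_{k_n})\le(5+40M)\sup_{k\ge k_n}r_k .$$
So $r_k$ does not tend to zero.

**Step 4. The mapping.** Add $\varsigma_ke_*$ to both values prescribed at step $k$, where $\varsigma_k>0$ tends to zero and is small enough to preserve the strict norm inequalities. Since $F$ ignores $e_*$, no other coordinate changes. The $e_*$-coordinates of $x^k$ and $t^k$ are $\zeta_k$ and $(1-\lambda_k)\zeta_k$, where
$$\zeta_0=0,\qquad\zeta_{k+1}=(1-\tau_k)\zeta_k+\tau_k\varsigma_k .$$
They tend to zero because $\sum\tau_k=\infty$. By avoiding finitely many values of each $\varsigma_k$, we make all these coordinates distinct for $k\ge1$. The point $x^0=t^0$ receives a single value. Thus the prescription defines $T$ on $\mathcal Q=\{x^k,t^k:k\ge0\}$.

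Put $T=0$ elsewhere. Then $\|Tx\|<\|x\|$ for $x\ne0$, so $T$ is quasi-nonexpansive and $\Omega=Fix(T)=\{0\}$.

Let $v_i\rightharpoonup v$ and $v_i-Tv_i\to0$. If infinitely many $v_i$ lie outside $\mathcal Q$, then $v=0$. Otherwise we may assume that they belong to steps of one kind, in episodes $n\to\infty$. At rest steps, drift steps and the jumps $k_n$, we have $Tv_i\rightharpoonup0$, because $\theta_n^*$ and $1/S_n$ tend to zero along the episodes of type II. At the jumps $m_n$, we have
$$\langle v_i,e_n\rangle\ge0,\qquad\langle Tv_i,e_n\rangle\le-\|Tv_i\|/2+o(1),$$
so $Tv_i\to0$. In every case $v=0$, which proves (A5).

Finally, suppose $\lambda_k\to0$. The points $q\in\mathcal Q$ of episode $n$ satisfy $|\langle q,e_n\rangle|\ge\|q\|/2-o(1)$, so $\mathcal Q$ can accumulate only at $0$. Choose disjoint closed balls about these points, with radii $\varrho_q\le(\|q\|-\|Tq\|)/2$ tending to zero. Replace $T$ by
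$$x\mapsto\sum_{q\in\mathcal Q}(1-\|x-q\|/\varrho_q)^+\,Tq .$$
This mapping is continuous, strictly decreases the norm away from $0$, and produces the same orbit. Its displacement on the ball about $q$ is at least $\varrho_q$. The proof of (A5) is unchanged, since it still works when the values $Tq$ are multiplied by numbers in $[0,1]$.

### Example 4. Necessity of the logarithmic bound

Let $\dim\mathbb H=\infty$ and $L>1$, and suppose that (3.3) fails. By (3.11), there is $\sigma>0$ such that
$$\{k:\nu(k)>(1+3\sigma)\ell(k)\}\tag{4.3}$$
has positive upper density. Choose constants in the following order:

- $\Lambda\in(1,L)$ with $\log L<(1+\sigma)\log\Lambda$;
- $\kappa\in(1,2)$ with $\kappa^3\Lambda<L$;
- $\vartheta\in(0,\pi/4)$ with $\kappa\cos\vartheta>1$;
- a sufficiently small $\varsigma>0$;
- a sufficiently large $q_0$ with $q_0-1,q_0\notin\mathcal K$.

**Step 1. Intervals without averaging.** Let $p_n$ be the least index greater than $q_{n-1}$ for which $[p_n,q_n]$ misses $\mathcal K$, where $q_n=p_n+\lceil(1+2\sigma)\ell(p_n)\rceil$. By minimality, for every large $k$ in (4.3), the index $k-\lceil(1+2\sigma)\ell(k)\rceil$ belongs to one of these intervals. Their union therefore has positive upper density. Put $\omega_n=\lambda_{q_n}^{1/2}$ and $\chi_n=(1-6\omega_n^2)^{1/2}$.

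**Step 2. A Lipschitz mapping.** We work in a closed subspace with coordinates $(s,\xi,\zeta)$ and take $x^g=(1,0,0)$. Here $s\in\mathbb R$, while $\xi=(a_n,v_n)_{n\ge1}$ and $\zeta=(\zeta_k)$ are square summable. The entries of $\zeta$ are indexed by $\{q_0\}\cup\bigcup_n(p_n,q_n]$. Define
$$\Pi(s,\xi,\zeta)=\Big(\xi,\ \min\big\{\sqrt{s^2+\|\zeta\|^2},\,\kappa\|\zeta\|\big\}\,\hat\zeta\Big),\qquad\Phi(\xi,\zeta)=(\|\zeta\|\sin\vartheta,\ \xi,\ \zeta\cos\vartheta).$$
If $\|\xi\|=r\cos\theta$ and $\|\zeta\|=r\sin\theta$ with $\theta\in[0,\pi/2]$, call $\theta$ the *angle* of $(\xi,\zeta)$, and put
$$A(\xi,\zeta)=(r\cos\theta'\,\hat\xi,\ r\sin\theta'\,\hat\zeta),\qquad\theta'=\min\{\Lambda\theta,\pi/2\}.$$
Finally, with numbers $0<\varepsilon_n\le\omega_n$ fixed in Step 3, define $U(\xi,\zeta)=(\xi',\zeta')$ by
$$\begin{aligned}a_n'&=\chi_n\sqrt{a_n^2+\zeta_{q_{n-1}}^2},\\ v_n'&=\kappa\min\{|v_n|,\omega_n|a_n|\}+\varepsilon_n|\zeta_{q_{n-1}}|,\\ \zeta'_{p_n+1}&=\varsigma\Big(\varsigma\omega_n|a_n|-\big||v_n|-\omega_n|a_n|\big|\Big)^+,\\ \zeta'_{k+1}&=\zeta_k\quad(p_n<k<q_n),\qquad\zeta'_{q_0}=0 .\end{aligned}$$
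The ratio $v_n/a_n$ serves as a timer. When it reaches $\omega_n$, the third line creates a small $\zeta$-component, which $A$ then amplifies.

None of the four mappings increases the norm. For $U$ this follows from
$$(v_n')^2+(\zeta'_{p_n+1})^2\le6\omega_n^2(a_n^2+\zeta_{q_{n-1}}^2).$$
The mappings $A$ and $\Phi$ preserve the norm, and $\Phi$ is nonexpansive. By Lemma 2(a), $\Pi$ is $\kappa$-Lipschitz and $A$ is $\Lambda$-Lipschitz. Comparing coordinates shows that $U$ has Lipschitz constant at most $\kappa+O(\varsigma+\omega_1)\le\kappa^2$. So $T_0=\Phi UA\Pi$ is $\kappa^3\Lambda$-Lipschitz, and it vanishes on $\mathbb Rx^g$. We extend it to $\mathbb H$ by composing with the orthogonal projection onto our subspace.

To start the orbit, let $\zeta^\circ$ be the unit vector with index $q_0$, and put
$$T_1x=T_0x+\varsigma\big(\varrho-\|x-\lambda_{q_0}x^g\|\big)^+\Phi U(0,\zeta^\circ).$$
Take $\varrho>0$ so small that $(L+1)\varrho\le\lambda_{q_0}$ and that the added term vanishes wherever $s\ge\lambda_{q_0-1}$ or $s\le\lambda_{q_0+1}+\|\zeta\|$. Then $\|T_1x\|\le\|x\|$ everywhere.

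**Step 3. The orbit of $T_1$.** Up to time $q_0$ the iterates lie on $\mathbb R_+x^g$, and $x^{q_0}=0$. Thus $x^{q_0+1}$ is a positive multiple of $\Phi U(0,\zeta^\circ)$.

We show by induction that $x^{q_{n-1}+1}$ has only the coordinates $a_n,v_n>0$, with $v_n/a_n=\varepsilon_n/\chi_n$. This holds for $n=1$. All iterates met in the induction lie in the range of $\Phi$. Hence $s\le\lambda_k+\|\zeta\|$ at $t^k$, and $T_1t^k=T_0t^k$.

While $\zeta=0$ and $v_n/a_n\le(1-\varsigma)\omega_n$, step $k$ keeps $s=0$ and $\zeta=0$. It multiplies $v_n/a_n$ by
$$\frac{1-\gamma_k+\gamma_k(1-\lambda_k)\kappa}{1-\gamma_k+\gamma_k(1-\lambda_k)\chi_n}\ge1+\frac{\gamma(\kappa-1)}2\ge\frac1{1-\varsigma}.$$
These factors do not depend on $\varepsilon_n$. We can therefore choose $\varepsilon_n\in(0,\omega_n]$ so that the ratio equals $\omega_n$ exactly at time $p_n$.

Step $p_n$ creates a $\zeta$-component with index $p_n+1$ and angle at least $c\omega_n$, where $c$ depends only on $\varsigma$. From then on, as long as $\xi\ne0$, the ratio equals $\kappa\omega_n/\chi_n>(1+\varsigma)\omega_n$. So no second component is created.

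For $p_n<k\le q_n$ we thus have $x^k=\Phi(\xi,\zeta)$, with $\zeta$ supported on the index $k$. By the Cauchy–Schwarz inequality and $\kappa\cos\vartheta>1$, we have $\Pi t^k=((1-\lambda_k)\xi,\tilde\zeta)$ with
$$\|\tilde\zeta\|\ge(1-\lambda_k)\|\zeta\|+c\min\{\lambda_k,\|\zeta\|\}.\tag{4.4}$$
For $k<q_n$, the mapping $U$ shifts the $\zeta$-component and does not increase $\|\xi\|$. So each such step takes the angle from $\theta$ to at least $\min\{\Lambda\theta,\pi/2\}$. The angle reaches $\pi/2$ within
$$\frac{\log(1/\omega_n)}{\log\Lambda}+O(1)\le(1+\sigma)\ell(p_n)$$
steps of time $p_n$.

Call $k\in(p_n,q_n)$ *active* if $\xi=0$ at time $k$. Each interval contains at least $\sigma\ell(p_n)$ active steps, so the active steps have positive upper density. At time $q_n$ we also have $\xi=0$. Step $q_n$ therefore produces the required state for $n+1$, which completes the induction.

For $q_{n-1}\le k<q_n$ we have $\chi_n\ge1-6\lambda_k$. The formulas for $U$ and (4.4) now give, for all $k>q_0$,
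$$r_{k+1}\ge(1-7\lambda_k)r_k+c\min\{\lambda_k,r_k\}\mathbf 1_{\{k\text{ active}\}}.\tag{4.5}$$
In particular, $r_N\ge cN^{-K}$ for $N>q_0$.

There are arbitrarily large $N$ for which $[N,2N)$ contains at least $cN$ active steps. On $[N,2N]$, the sequence
$$\tilde r_k=r_k\Big/\prod_{N\le i<k}(1-7\lambda_i)$$
is nondecreasing and within a constant factor of $r_k$. At an active step it grows by at least $c\min\{1/N,\tilde r_k\}$. After $O(\log N)$ active steps it exceeds $1/N$, and each remaining active step adds at least $c/N$. Hence $r_{2N}\ge c$ for these $N$, and $x^k\not\to0$.

**Step 4. Demiclosedness.** Let $\mathcal Q=\{0\}\cup\{t^k:k\ge0\}$. Put $T0=0$ and, for $x\ne0$,
$$Tx=\Big(1-\varsigma\frac{\operatorname{dist}(x,\mathcal Q)}{\|x\|}\Big)T_1x .$$
This does not change the orbit. The quotient lies in $[0,1]$, and its values at $x$ and $x'$ differ by at most $2\|x-x'\|/\|x\|$. So $T$ has Lipschitz constant at most $\kappa^3\Lambda+3\varsigma\le L$. Moreover,
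$$\|Tx\|\le\|x\|-\varsigma\operatorname{dist}(x,\mathcal Q).$$

Suppose $\bar x_i\rightharpoonup\bar x$ and $\bar x_i-T\bar x_i\to0$. Then $\operatorname{dist}(\bar x_i,\mathcal Q)\to0$. Since $T$ is Lipschitz, we may assume $\bar x_i\in\mathcal Q$.

The $\zeta$-components of $t^k$ and $Tt^k$ have disjoint supports. If both vanish, then $Tt^k$ has $s=0$, whereas $t^k$ has $s>0$. So no $t^k$ is fixed. Unless $\bar x_i=0$ infinitely often, we may therefore assume $\bar x_i=t^{k_i}$ with $k_i\to\infty$.

Disjointness of the supports forces the $\zeta$-components of $\bar x_i$ to tend to zero. Their $s$-components tend to zero because $0\le s\le\lambda_{k_i}+\|\zeta\|$. Their $\xi$-components are bounded and supported on pairs $(a_n,v_n)$ with $n\to\infty$, so they tend weakly to zero. Hence $\bar x=0$.

Thus $Fix(T)=\{0\}$ and (A5) holds, while the iterates do not converge strongly to $x^*=0$.

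## 5. Conclusion

Under Assumption $\mathcal A$, and in every dimension at least two, we have found the exact range of weights for which the Ishikawa subgradient extragradient method is guaranteed to converge strongly to the nearest common solution. For the schedules (3.2), the permissible waiting time between averaging steps is $o(k)$ in finite dimension. In infinite dimension, up to a set of density zero, it is $\log k/(2\log L)$ for $L$-Lipschitz mappings with $L>1$, and one step for continuous mappings.

Two questions remain. Our Lipschitz criterion covers only the schedules (3.2), not arbitrary weights. Also, the bifunction of Example 3 is shown to be pseudomonotone only with respect to its solution set, and we do not know whether the term $1/\sum\beta_i$ in (3.1) is needed for monotone bifunctions.
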